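\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\begin{center}
{\Large\bf Recall from small cues at four fifths of the storage capacity\\[2pt]
in the sparse coding limit of networks with discrete synapses}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
In the sparse coding limit, the covariance rule and its binarized version reach the capacities that Gardner's method predicts for optimal continuous and binary synapses. At these loads, however, memories cannot be recalled from partial cues. Recall from a cue of cosine similarity $\kappa$ with the memory reduces the capacity by a factor $\kappa^2$. We prove that most of this loss can be avoided by a local, one-shot rule, in which the active neurons of a pattern receive random ranks and the synaptic increment depends on the two ranks. We consider a fully-connected network with parallel updates, activity-dependent inhibition and arbitrarily weak clipping noise, at coding level $f\to0$ with $Nf/|\log f|\to\infty$. For every fixed $\kappa>0$, this network recalls its memories at any load below $4/5$ of the full capacity. For $\kappa\le4/5$, the constant $4/5$ is optimal among rank-dependent rules, when thresholds are not below the noise level and recall takes bounded time with negligible false activity. With symmetric synapses the optimal constant tends to $1/2$ as $\kappa\to0$, and it is $1$ if the memory may appear at every second step. The information gained by pattern completion approaches $0.37$ bits per binary synapse and $0.58$ bits per continuous synapse, compared with the classical values $0.17$ and $0.18$.

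\section{Introduction}

An attractor network \cite{Hopfield} serves as a memory because it can recover a stored pattern from a fragment. Its storage capacity is nevertheless usually defined through a weaker property, the stability of the patterns. For patterns with a small fraction $f$ of active neurons, the covariance rule of Tsodyks and Feigel'man \cite{TF} stores $1/(2f|\log f|)$ patterns per neuron, which is Gardner's optimal value \cite{Gardner}. Feng and Brunel \cite{FB}, extending a method of Sompolinsky \cite{Sompolinsky}, found that the binarized rule stores $1/(\pi f|\log f|)$ patterns per neuron. This matches the bound of Gutfreund and Stein for binary matrices \cite{GS}. These replica calculations suggest that simple Hebbian rules leave nothing to be gained in the sparse limit.

The picture changes once recall is required. Large basins of attraction are known to cost capacity, also when the weights are optimized \cite{Forrest,KA,Gardner89}. For the covariance rule, a cue that contains a fraction $q$ of the active neurons suffices only up to a fraction $q$ of the capacity. Since the network then supplies a fraction $1-q$ of the pattern, at most one quarter of the nominal information can be retrieved. The best asymptotic values of this completion capacity that we know of in fully-connected networks are $1/(8\log2)\approx0.18$ bits per synapse for additive rules and $(\log2)/4\approx0.17$ for the binary Willshaw rule \cite{Willshaw,PS96}. Iterated retrieval and block coding improve finite networks but have not raised these limits \cite{SSP,KP}. Rigorous results on sparse networks can be found in \cite{GHLV,LV}, and a recent numerical comparison of local rules in \cite{Lansner}.

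Here we show that, in the sparse limit, the capacity need not vanish with the size of the cue. We let each active neuron draw a random rank when a pattern is learned, and let the synaptic increment depend on the ranks of the two neurons. A cue then ignites a small seed of low-ranked neurons, and the rest of the pattern is recruited in order of rank. With the best rule of this kind and activity-dependent inhibition, memories are recalled from cues of any fixed size at up to $4/5$ of the capacity found in \cite{TF,FB}. We also prove that no rule of this kind does better for small cues, under the conditions on thresholds and trajectories stated in Section 2.1. With a constant threshold and linear inhibition, as in \cite{FB}, a cue containing $1\%$ of the pattern still suffices at $45\%$ of the capacity. The results concern the actual parallel dynamics and do not use the replica method.

Several ingredients have precedents. Progressive recall goes back to Gardner-Medwin \cite{GM}, and a threshold that tracks the crosstalk noise to Dominguez and Boll\'e \cite{DB}. The use of unequal signal strengths to start a decoding cascade is borrowed from sparse superposition codes \cite{JB}. The seed resembles a hippocampal index \cite{TD} or a memory scaffold \cite{SCF}, although here it is part of the pattern. Graded activity has been studied in threshold-linear networks \cite{SRT}, where it belongs to the memory itself. Our ranks are used only during learning.

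\section{Results}

\subsection{Fully-connected network with rank-dependent plasticity}

The network has $N$ binary neurons and learns $p$ patterns with independent entries $\eta_i^\mu\in\{0,1\}$, where $\Prob(\eta_i^\mu=1)=f$. Logarithms are natural. We write $K=fN$ and $L=|\log f|$, and all limits are taken along an arbitrary sequence with
\begin{equation}\label{limit}
f\to0,\qquad K/L\to\infty .
\end{equation}
This covers the usual order of limits, $N\to\infty$ followed by $f\to0$, as well as much sparser patterns. A statement holds with high probability (w.h.p.) if its probability tends to one.

\paragraph{Learning rule.}
Each neuron draws an independent uniform rank $r_i^\mu\in[0,1]$ for each pattern in which it is active. Let $z_i^\mu$ denote the activity of the neuron together with its rank, if any. A \emph{kernel} is a bounded measurable function $g(r,r')$ on $[0,1]^2$ with $L^2$ norm $\|g\|>0$. Its first argument is postsynaptic. Put $G(z,z')=g(r,r')$ if both neurons are active, and $G=0$ otherwise. We center $G$ in both variables,
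\[
\tilde G=G-\E_zG-\E_{z'}G+\E G,
\]
and define, for $i\ne j$,
\begin{equation}\label{rule}
W_{ij}=F(H_{ij}+\sigma Z_{ij}),\qquad
H_{ij}=\omega\sum_{\mu=1}^p\tilde G(z_i^\mu,z_j^\mu),\qquad
\omega=\frac1{f\sqrt p\,\|g\|}.
\end{equation}
Here $F$ is bounded and measurable, $\sigma>0$ is fixed but may be arbitrarily small, and the $Z_{ij}$ are independent standard Gaussian variables. For a symmetric kernel one may instead take $Z_{ij}=Z_{ji}$, so that $W$ is symmetric. For $g\equiv1$ we have $\tilde G=(\eta_i-f)(\eta_j-f)$. With $F=\mathrm{sign}$, this is the clipped rule of \cite{FB}, up to the noise $\sigma$.

Let $Z$ be a standard Gaussian variable, and set
\[
\psi(x)=\E F(x+\sigma Z),\qquad J=\E\psi'(Z),\qquad
\tau^2=\mathrm{Var}\,F\big(\sqrt{1+\sigma^2}\,Z\big),\qquad \rho=J/\tau .
\]
We assume $J>0$, and measure the load by the constant $\gamma>0$ in
\begin{equation}\label{load}
\frac pN\sim\gamma\,\frac{\rho^2}{2f|\log f|}.
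\end{equation}
For binary synapses, $F=\mathrm{sign}$ and $\rho^2=2/(\pi(1+\sigma^2))$. If $F$ is the identity truncated at a large value and $\sigma$ is small, $\rho$ is close to $1$. Thus, as $\sigma\to0$, the load $\gamma=1$ corresponds to the capacity of \cite{FB,GS} in the first case and to that of \cite{TF,Gardner} in the second.

\paragraph{Dynamics.}
We identify a state with its set $V$ of active neurons. With $\bar W=\E W_{ij}$, the local field and the parallel update are
\begin{equation}\label{dyn}
h_i(V)=\frac1{\tau\sqrt{2KL}}\sum_{j\in V\setminus\{i\}}(W_{ij}-\bar W),\qquad
V(t+1)=\big\{i:\ h_i(V(t))>\vartheta(|V(t)|/K)\big\}.
\end{equation}
A \emph{threshold function} $\vartheta$ is continuous and positive on $[0,\infty)$ and satisfies $\vartheta(a)\ge\sqrt a$. The value $\sqrt a$ is the noise level. Indeed, a random state of size $aK$ produces fields of variance about $a/(2L)$, and a Gaussian variable of this variance exceeds $\sqrt a$ with probability $f^{1+o(1)}$.

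\paragraph{Recall.}
Let $\xi$ be the set of neurons active in pattern 1. A \emph{cue} is an initial state $V(0)$ such that the pair $(\xi,V(0))$ is independent of the ranks, the other patterns and the $Z_{ij}$, and such that, in probability,
\[
|V(0)\cap\xi|/K\to q>0,\qquad |V(0)\setminus\xi|/K\to b<\infty .
\]
Its quality is its limiting cosine similarity with the pattern, $\kappa=q/\sqrt{q+b}$. For a partial cue without false activity, $\kappa^2=q$.

The network \emph{recalls} from the cue if there is a time $T$, independent of $N$, such that in probability
\begin{equation}\label{recall}
\sup_{t\ge1}\frac{|V(t)\setminus\xi|}K\to0,\qquad
\sup_{t\ge T}\frac{|\xi\setminus V(t)|}K\to0 .
\end{equation}
It \emph{recalls rhythmically} if this holds with the second supremum restricted to even $t$. The patterns are exchangeable, so recall of pattern 1 means recall of all but a vanishing fraction of them. The functions $g$, $F$ and $\vartheta$ do not depend on $N$.

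\subsection{Storage capacity for recall from a cue}

\begin{theorem}\label{main}
Consider the network \eqref{rule}--\eqref{dyn} in the limit \eqref{limit}, and fix $\kappa_0\in(0,1]$.
\begin{enumerate}
\item[(a)] If $\gamma<4/5$, there are a kernel and a threshold function with which the network recalls from every cue of quality $\kappa\ge\kappa_0$. If $\gamma>4/5$, no kernel and threshold function give recall from a cue of quality $\kappa\le4/5$.
\item[(b)] With symmetric kernels, recall from every cue of quality $\kappa\ge\kappa_0$ is possible if $\gamma<1/2$. Recall from a cue of quality $\kappa$ is impossible if $\gamma>1/2+\kappa^2$.
\item[(c)] With the covariance rule, that is, a positive constant kernel, the same two statements hold with the conditions $\gamma<\kappa_0^2$ and $\gamma>\kappa^2$.
\item[(d)] Rhythmic recall from every cue of quality $\kappa\ge\kappa_0$ is possible if $\gamma<1$. It is impossible from any cue if $\gamma>1$.
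\end{enumerate}
If also $\log K=o(L)$, the positive statements hold without errors: w.h.p.\ $V(t)=\xi$ for all $t\ge C\log K$ (all even such $t$ in (d)), for a constant $C$.
\end{theorem}

For binary synapses and $\sigma\to0$, part (a) gives the capacity
\[
\alpha_c\simeq\frac{4}{5\pi f|\log f|},
\]
whatever the quality $\kappa\in(0,4/5]$ of the cue. Part (c) is the classical signal-to-noise result, included for comparison.

\subsubsection{Mean-field equations}

The weights \eqref{rule} do not change when $g$ is multiplied by a positive constant. We use this freedom to normalize
\begin{equation}\label{norm}
\|g\|^2=1/\gamma,\qquad\text{so that}\qquad J\omega K\sim\tau\sqrt{2KL}.
\end{equation}
The order parameter is the set $A_t\subset[0,1]$ of ranks that are active at time $t$. Writing $|A|$ for Lebesgue measure, define
\begin{equation}\label{mf}
A_1=\Big\{r:\ q\int_0^1g(r,r')\,dr'>\vartheta(q+b)\Big\},\qquad
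A_{t+1}=\Big\{r:\ \int_{A_t}g(r,r')\,dr'>\vartheta(|A_t|)\Big\}.
\end{equation}
We call this orbit \emph{regular} if the following conditions hold.
\begin{itemize}
\item Every $A_t$ has positive measure.
\item At each step, the two sides of the inequality are equal only on a null set of $r$.
\item The orbit is eventually periodic, and along its cycle the two sides differ by at least a positive constant for every $r$.
\end{itemize}
Put $r_i=r_i^1$ and $U_t=\{i\in\xi:r_i\in A_t\}$.

\begin{proposition}\label{mfprop}
Suppose that $\vartheta(a)>\sqrt a$ for all $a$ and that the orbit \eqref{mf} is regular. Then
\[
\sup_{t\ge1}|V(t)\triangle U_t|/K\to0\quad\text{in probability.}
\]
If $\log K=o(L)$, then w.h.p.\ $V(t)=U_t$ for all $t\ge C\log K$, for a constant $C$.
\end{proposition}

The proof is in Appendices I--IV. Its main step is a bound on the effect of errors that holds for all small sets of erroneous neurons at once. Such a bound is needed because the errors depend on the weights.

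Proposition \ref{mfprop} reduces the design of a rule to a deterministic problem. Suppose that a kernel $g_*$ of arbitrary norm and a threshold function $\vartheta_*$ give a regular orbit. For any $\gamma<1/\|g_*\|^2$, multiply both by $1/(\sqrt\gamma\|g_*\|)>1$. The orbit is unchanged, \eqref{norm} holds, and the threshold is strictly above the noise level. We therefore look for kernels of small norm whose orbit ends at $[0,1]$.

\subsubsection{The optimal kernel}

Consider
\begin{equation}\label{g0}
g_0(r,r')=\frac{1+\one[r'\le r]}{2\sqrt{\max(r,r')}} .
\end{equation}
Direct integration gives
\begin{equation}\label{g0int}
\int_0^xg_0(r,r')\,dr'=\sqrt x\,\min\big(1,\sqrt{x/r}\big),\qquad
\int_0^1g_0(r,r')^2\,dr'=1+\frac14\log\frac1r .
\end{equation}
A neuron of rank $r$ thus reaches the noise level when the active ranks are $[0,r]$, and stays there as activity spreads. Integrating the second formula gives $\|g_0\|^2=5/4$. It remains to truncate $g_0$, add a margin and provide a seed.

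\begin{proof}[Proof of the positive statements of Theorem \ref{main}]
Take small $\delta>0$ and $0<r_0\le\kappa_0^2$. Put
\[
\bar r=\max(r,r_0),\qquad c(r)=1+\delta(2-r),\qquad \vartheta_*(a)=\sqrt{\max(a,r_0)} .
\]
Since $q+b\ge\kappa^2\ge r_0$, the first step of \eqref{mf} reads $\kappa\int_0^1g_*(r,r')\,dr'>1$.

(a) Let
\[
g_*(r,r')=c(r)\,g_0(\bar r,r')+\kappa_0^{-1}\one[r\le r_0].
\]
By \eqref{g0int}, $\int_0^xg_*(r,r')\,dr'$ is strictly decreasing in $r$ for every $x>0$. Hence each $A_t$ is an interval with endpoints $0$ and $x_t$, and equality in \eqref{mf} holds at no more than one point. The last term of $g_*$ gives $x_1\ge r_0$. If $x_t\ge r_0$, then \eqref{g0int} shows that every $r<\min(1,(1+\delta)^2x_t)$ belongs to $A_{t+1}$. The orbit therefore reaches $[0,1]$ in $O(\delta^{-1}\log(1/r_0))$ steps, and remains there with margin $\delta$. Finally,
\[
\|g_*\|\le(1+2\delta)\sqrt{5/4}+\sqrt{r_0}/\kappa_0 ,
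\]
which is as close to $\sqrt{5/4}$ as we wish.

(b) Let
\[
g_*(r,r')=\frac{1+\delta}{\sqrt{\max(r,r',r_0)}}+\kappa_0^{-1}\big(\one[r\le r_0]+\one[r'\le r_0]\big).
\]
For $x\ge r_0$, the integral of the first term over $r'\in[0,x]$ is $(1+\delta)x/\sqrt{\bar r}$ if $\bar r\ge x$, and $(1+\delta)(2\sqrt x-\sqrt{\bar r})$ otherwise. The total input is strictly decreasing in $r$ on $(r_0,1]$. On $[0,r_0]$ it is strictly above threshold at every step, including the first. The argument of (a) applies, and $\|g_*\|\le(1+\delta)\sqrt2+2\sqrt{r_0}/\kappa_0$.

(c) The kernel $g_*\equiv(1+\delta)/\kappa_0$ gives $A_t=[0,1]$ for all $t\ge1$, with a positive margin.

(d) Let
\[
g_*(r,r')=(1+\delta)\big(r_0^{-1/2}\one[r'\le r_0]+\kappa_0^{-1}\one[r\le r_0]\big),\qquad (1+\delta)\sqrt{r_0}<1 .
\]
Both the cue and the full pattern activate exactly the ranks $[0,r_0]$, and these activate $[0,1]$. All margins are positive. Thus $A_t=[0,1]$ at even times, and $\|g_*\|\le(1+\delta)(1+\sqrt{r_0}/\kappa_0)$.

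In each case Proposition \ref{mfprop}, applied after rescaling, completes the proof.
\end{proof}

The rule in (d) shows where the gain comes from. A small active set produces little crosstalk, so it can drive the whole pattern as economically as the pattern drives itself. The seed needs strong synapses from the cue, but it is so small that their cost is negligible. The factor $4/5$ arises only because a memory that is to be held steadily must be supported by the same synapses at every stage of its growth. Appendix V shows that no other sequence of active sets, nested or not, is cheaper. This proves the negative statements.

\subsection{Constant threshold and linear inhibition}

The network of \cite{FB} has a constant threshold and linear inhibition. In \eqref{dyn} this corresponds to an affine function $\vartheta$. Most of the improvement survives this restriction.

\begin{theorem}\label{affine}
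Fix $q_0\in(0,1]$ and suppose that
\[
\gamma<\frac{2}{1+q_0+\sqrt{2+2q_0+2\log(1/q_0)}} .
\]
In the limit \eqref{limit}, there are a kernel and an affine threshold function with which the network recalls from every cue with $q\ge q_0$ and $b=0$.
\end{theorem}

The bound exceeds $0.53$ for $q_0=0.1$ and $0.45$ for $q_0=0.01$. The covariance rule gives $0.1$ and $0.01$.

\begin{proof}
Let $r_0=q_0^2$, with $\bar r$ and $c(r)$ as above, and put
\[
k(r,r')=\frac{\one[r'\le\bar r]}{\bar r}+\frac{\one[r\le r_0]}{q_0},\qquad
g_*=\theta_1+\theta_0\,c(r)\,k,\qquad \vartheta_*(a)=\theta_0+\theta_1a .
\]
We take $\theta_0,\theta_1>0$ with $4\theta_0\theta_1=1$, which ensures $\vartheta_*(a)\ge\sqrt a$. The terms in $\theta_1$ cancel in \eqref{mf}. A rank $r$ is activated by the cue if $c(r)\,q\,(1+\one[r\le r_0]/q_0)>1$, and by the interval $[0,x]$ if
\[
c(r)\big(\min(1,x/\bar r)+x\,\one[r\le r_0]/q_0\big)>1 .
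\]
Both left-hand sides decrease strictly with $r$. Hence $x_1\ge r_0$ and $x_{t+1}\ge\min(1,(1+\delta)x_t)$, and the orbit is regular and ends at $[0,1]$.

We have $\iint k=1+q_0$ and $\|k\|^2=2+2q_0+2\log(1/q_0)$. As $\delta\to0$,
\[
\|g_*\|^2\to\theta_1^2+\tfrac12(1+q_0)+\theta_0^2\|k\|^2 .
\]
For $\theta_0^2=1/(4\|k\|)$ this equals $(1+q_0+\|k\|)/2$. Rescale and apply Proposition \ref{mfprop}.
\end{proof}

\subsection{Information per synapse}

Completing a partial cue with $b=0$ supplies $(1-q+o(1))K\log_2(1/f)$ bits. The completion capacity \cite{PS96} is this gain, summed over patterns and divided by $N^2$. At the load \eqref{load} it equals
\[
I=\frac{(1-q)\,\gamma\,\rho^2}{2\log2}\quad\text{bits per synapse.}
\]
For the covariance rule the best choice is $q=1/2$. For the other rules of Theorem \ref{main} we may let $q\to0$ without lowering $\gamma$. Table 1 lists the resulting values. In particular, binary synapses with rank-dependent plasticity deliver twice as much information as continuous synapses with the covariance rule.

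\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & load $\gamma$ & $I$, binary $W_{ij}$ & $I$, continuous $W_{ij}$\\ \hline
covariance rule & $\kappa^2$ & $0.115$ & $0.180$\\ \hline
symmetric kernel & $1/2$ & $0.230$ & $0.361$\\ \hline
general kernel & $4/5$ & $0.367$ & $0.577$\\ \hline
general kernel, rhythmic recall & $1$ & $0.459$ & $0.721$\\ \hline
\end{tabular}
\caption{Loads and completion capacities, in bits per synapse, approached by the rules of Theorem \ref{main} in the sparse coding limit. The columns for $I$ correspond to $\rho^2\to2/\pi$ and $\rho^2\to1$.}
\end{table}

\section{Discussion}

In the sparse coding limit, the covariance rule is efficient at making patterns stable but inefficient at making them retrievable from small cues. Random differences in plasticity among the neurons of a pattern remove most of this inefficiency. The synapses remain local and learn in one shot, and binarization costs the same factor $2/\pi$ as in \cite{FB}.

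The optimal kernel \eqref{g0} has a simple reading if the rank is the order in which neurons join the pattern during learning. A synapse is potentiated when the second of its two neurons joins. The increment is inversely proportional to the square root of the population activity at that moment. It is twice as large if the presynaptic neuron came first. Recall then reproduces the order of learning. This asymmetry is necessary: for small cues, symmetric kernels cannot exceed a load close to $1/2$.

The results have three limitations. First, they are asymptotic. The corrections in the sparse limit are already large for the covariance rule \cite{FB}, and we give no estimate at a coding level such as $f=0.01$. Second, we use parallel updates, a small clipping noise, and, as in \cite{FB}, an analog variable during learning. Third, the upper bounds apply to the rules \eqref{rule}, to thresholds not below the noise level, and to recall in the sense of \eqref{recall}. They are not bounds over all connectivity matrices, and the values of \cite{Gardner,GS} enter only as benchmarks. Whether other matrices can hold memories steadily, with arbitrarily small cues, at loads between $4/5$ and $1$ remains open.

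\section*{Appendix}

We use the normalization \eqref{norm} throughout, so that $\omega\asymp\sqrt{L/K}\to0$ and $p\,\omega^2f^2=\gamma$. Positive constants $C,c$ may depend on $g,F,\sigma,\gamma$. Let $\cF$ be the $\sigma$-field generated by pattern 1, its ranks and the cue. Put $\phi(z)=\eta+f$, where $\eta$ is the activity in $z$. Then
\begin{equation}\label{basic}
\begin{gathered}
f\le\phi\le2,\qquad \E\phi=2f,\qquad \E\phi^2\le4f,\\
|\tilde G(z,z')|\le C\phi(z)\phi(z'),\qquad |\tilde G-G|\le Cf,\qquad
\E\tilde G^2=f^2(\|g\|^2+O(f)).
\end{gathered}
\end{equation}
The functions $\psi$ and $\psi_2(x)=\E F(x+\sigma Z)^2$ have bounded derivatives of every order. We use the inequalities of Hoeffding and Bernstein, and the martingale form of the latter \cite{Freedman}: a martingale started at zero, with increments bounded by $d$ and total conditional variance at most $v$, exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2v+2dx/3))$.

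\subsection*{I. Mean and variance of the weights}

Let $\mathbf z_i=(z_i^2,\dots,z_i^p)$.

\begin{lemma}\label{moments}
Uniformly in $i\ne j$ and in the realization of $\cF$,
\begin{equation}\label{mean}
\E[W_{ij}\mid\cF]-\bar W=\omega\big(J\,G(z_i^1,z_j^1)+o(1)\big).
\end{equation}
Outside an event that depends only on $\mathbf z_i$ and has probability $o(f^2)$, the same expansion holds for $\E[W_{ij}\mid\cF,\mathbf z_i]-\bar W$, and $\mathrm{Var}(W_{ij}\mid\cF,\mathbf z_i)=\tau^2+o(1)$.
\end{lemma}

\begin{proof}
Let $Y=\omega\sum_{\nu\ge2}\tilde G(z_i^\nu,z_j^\nu)$. Its terms are independent, centered and $O(\omega)$, and its variance tends to $1$. So $Y$ converges in law to $Z$. Taylor's formula gives $\bar W=\E\psi(Y)+O(\omega^2)$ and
\[
\E[W_{ij}\mid\cF]=\E\psi(Y)+\omega\,\tilde G(z_i^1,z_j^1)\,\E\psi'(Y)+O(\omega^2).
\]
This proves \eqref{mean}.

For $\chi\in\{\psi,\psi',\psi_2\}$, put $m_\chi=\E[\chi(Y)\mid\mathbf z_i]$. Given $\mathbf z_i$, the terms of $Y$ are still independent and centered, with variances at most $C\omega^2f$. Deleting one term therefore changes $m_\chi$ by at most $C\omega^2f$. So changing one coordinate of $\mathbf z_i$ changes $m_\chi$ by at most $d=C\omega^2f$.

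Each coordinate takes the value ``silent'' with probability $1-f$. The Doob martingale of $m_\chi$ thus has increments bounded by $d$ and total conditional variance at most $pfd^2\le C\omega^2f$. Hence
\[
\Prob\big(|m_\chi-\E\chi(Y)|>\omega f^{1/4}\big)\le2e^{-c/\sqrt f}=o(f^2).
\]
Outside these three events, the same Taylor expansion, taken conditionally on $\mathbf z_i$, gives the conditional mean. The conditional variance is $m_{\psi_2}-m_\psi^2+O(\omega)=\tau^2+o(1)$.
\end{proof}

\subsection*{II. Local fields of a prescribed state}

Define the signal
\[
S_i(V)=\frac1K\sum_{j\in V\cap\xi}g(r_i,r_j)\quad\text{for }i\in\xi,\qquad S_i(V)=0\quad\text{for }i\notin\xi .
\]

\begin{lemma}\label{fixed}
Let $U$ be an $\cF$-measurable state with $|U|/K\to a>0$ in probability, and let $\delta>0$. Call a neuron $i$ exceptional if $i\in\xi$ and $|h_i(U)-S_i(U)|>\delta$, or if $i\notin\xi$ and $h_i(U)>\sqrt a+\delta$. The number of exceptional neurons is $o(K)$ in probability. If $\log K=o(L)$, it is zero w.h.p.
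\end{lemma}

\begin{proof}
Work on an $\cF$-measurable event of probability tending to one on which $|U|/K\to a$ and $|\xi|\le2K$. Given $\cF$ and $\mathbf z_i$, the weights $W_{ij}$, $j\in U\setminus\{i\}$, are independent and bounded. By Lemma \ref{moments} and \eqref{norm}, outside an event of probability $o(f^2)$, the conditional mean of $h_i(U)$ is $S_i(U)+o(1)$ and its variance is $(a+o(1))/(2L)$. Since $\sqrt{KL}=o(K)$, Bernstein's inequality gives, for fixed $x>0$,
\[
\Prob\big(|h_i(U)-S_i(U)|>x\mid\cF\big)\le2f^{x^2/a-o(1)}+o(f^2).
\]
Use $x=\delta$ for the neurons of $\xi$, and $x=\sqrt a+\delta$ for the at most $K/f$ others. The expected number of exceptional neurons is at most $Kf^{c'}$, for some constant $c'>0$. Markov's inequality gives both claims.
\end{proof}

By Hoeffding's inequality over the ranks and a union bound over $i\in\xi$, we also have, for each fixed $t\ge1$ and in probability,
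\begin{equation}\label{lln}
\max_{i\in\xi}\Big|S_i(V(0))-q\int_0^1g(r_i,r')\,dr'\Big|\to0,\qquad
\max_{i\in\xi}\Big|S_i(U_t)-\int_{A_t}g(r_i,r')\,dr'\Big|\to0 .
\end{equation}

\subsection*{III. Estimates that are uniform over states}

As in Newman's analysis of the Hopfield model \cite{Newman}, we control errors by a union bound. The difficulty here is that the weights are dependent, nonlinear functions of the patterns. For sets $I,D$ of neurons, let
\[
X(I,D)=\sum_{i\in I,\ j\in D,\ i\ne j}\big(W_{ij}-\E[W_{ij}\mid\cF]\big).
\]

\begin{lemma}\label{mgf}
There are constants $C_0,c_0>0$ with the following property. Fix $B>0$, let $\beta=\pm B\sqrt{L/K}$, and let $N$ be large. If $s\le2K$, $Bs\le c_0K$, and $I,D$ are disjoint sets of size at most $s$, then
\[
\E\big[e^{\beta X(I,D)}\mid\cF\big]\le e^{C_0\beta^2s^2}.
\]
\end{lemma}

\begin{proof}
We condition on $\cF$ throughout. Given all patterns and ranks, the variables $W_{ij}-\psi(H_{ij})$, $(i,j)\in I\times D$, are independent, centered and bounded. They contribute a factor at most $e^{C\beta^2s^2}$. It remains to treat $\sum_{I\times D}\psi(H_{ij})$.

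\emph{Martingale decomposition.} Reveal the patterns $\nu=2,\dots,p$ in order, with their ranks. Let $x_{ij}$ be the contribution of the patterns before $\nu$ to $H_{ij}$. Let $\psi^{(\nu)}(x)$ be the mean of $\psi$ evaluated at $x$ plus the contribution of the patterns after $\nu$. This function obeys the same derivative bounds as $\psi$. The $\nu$th increment of the Doob martingale is $\sum_{I\times D}\big(u_{ij}(z_i^\nu,z_j^\nu)-\E u_{ij}\big)$, where
\[
u_{ij}(z,z')=\psi^{(\nu)}\big(x_{ij}+\omega\tilde G(z,z')\big)-\psi^{(\nu)}(x_{ij}).
\]
We show that, given the past, its moment generating function at $\beta$ is at most $\exp(C\beta^2\omega^2f^2s^2)$. Multiplying over $\nu$ then proves the lemma, since $p\,\omega^2f^2=\gamma$.

Write $u_{ij}-\E u_{ij}=u^\circ_{ij}(z,z')+u'_{ij}(z)+u''_{ij}(z')$, where $u'$ and $u''$ are centered and $u^\circ$ is centered in each variable. The first-order Taylor term of $u_{ij}$ is centered in each variable, so it does not contribute to $u'$ or $u''$. By \eqref{basic},
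\[
|u^\circ_{ij}|\le C\omega\,\phi(z)\phi(z'),\qquad
|u'_{ij}|\le C\omega^2f\,\phi(z),\qquad
|u''_{ij}|\le C\omega^2f\,\phi(z').
\]
By H\"older's inequality it suffices to treat the three sums separately, with $3\beta$ in place of $\beta$.

Call $R$ an \emph{$s$-sum} if it is a sum of at most $s$ independent centered functions of distinct $z_j$, each bounded in absolute value by $\phi(z_j)$. Then
\begin{equation}\label{ssum}
|R|\le2s,\qquad \E e^{yR}\le e^{Cy^2fs}\quad\text{for }|y|\le1 .
\end{equation}

\emph{Linear terms.} The sum $3\beta\sum u'_{ij}$ equals $yR$ for an $s$-sum $R$, with $y=C\beta\omega^2fs$. As $\omega^2fs=O(fL)\to0$ and $\beta\to0$, the bound \eqref{ssum} gives $\exp(C\beta^2\omega^4f^3s^3)\le\exp(C\beta^2\omega^2f^2s^2)$. The same holds for $u''$.

\emph{Bilinear term.} Let $Q=3\beta\sum u^\circ_{ij}$. For fixed $i$ and $z$ we can write
\[
3\beta\sum_{j\in D}u^\circ_{ij}(z,z_j)=\lambda\,\phi(z)R_{i,z},
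\]
where $R_{i,z}$ is an $s$-sum and $\lambda=C|\beta|\omega\le C'BL/K\to0$. We choose $c_0$ so that $\lambda s\le L/8$. Average first over the independent variables $z_i$, $i\in I$, using $e^y\le1+y+\frac12y^2e^{|y|}$:
\[
\E\big[e^Q\mid(z_j)_{j\in D}\big]\le
\exp\Big(\sum_{i\in I}\E_z\Big[\phi(z)^2\,\tfrac12\lambda^2R_{i,z}^2e^{2\lambda|R_{i,z}|}\Big]\Big).
\]
The weights $\phi(z)^2$ have total mass at most $4fs$. Jensen's inequality therefore gives
\[
\E e^Q\le\sup_R\E e^{\Lambda},\qquad \Lambda=2fs\lambda^2R^2e^{2\lambda|R|},
\]
where the supremum is over $s$-sums.

Put $m=\min(R^2/(fs),|R|)$. Since $2\lambda|R|\le L/2$, we have $\Lambda\le2\sqrt f\,s\lambda^2R^2$. Using $\lambda s\le L/8$ and $|R|\le2s$, this gives $\Lambda\le\sqrt fL^2\,m$. Also $2\lambda|R|\le2\lambda m+2\lambda fs$, and $\lambda fs\to0$. From $e^\Lambda\le1+\Lambda e^\Lambda$ we obtain
\[
\E e^\Lambda\le1+Cfs\lambda^2\,\E\big[R^2e^{o(1)m}\big].
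\]
We claim that the last expectation is at most $Cfs$.

If $fs\ge1$, then \eqref{ssum} implies $\E R^4\le C(fs)^2$ and, by Chernoff's bound, $\E e^{cm}\le C$. The claim follows from the Cauchy--Schwarz inequality. If $fs<1$, use $m\le|R|$ and $R^2e^{|R|/2}\le C(\cosh R-1)$. By \eqref{ssum}, the mean of the right-hand side is at most $Cfs$.

Thus $\E e^Q\le\exp(C\lambda^2f^2s^2)$, which is the required bound.
\end{proof}

\begin{lemma}\label{uniform}
\begin{enumerate}
\item[(i)] For every $\delta>0$ there is $\epsilon_0>0$ such that, for each fixed $\epsilon\in(0,\epsilon_0]$ and $s=\lfloor\epsilon K\rfloor$, the following holds w.h.p. For all states $U,V$ with $|U\triangle V|\le s$, fewer than $s/4$ neurons have $|h_i(U)-h_i(V)|>\delta$. If $\log K=o(L)$, this holds w.h.p.\ simultaneously for all integers $1\le s\le\epsilon_0K$.
\item[(ii)] In probability, $\displaystyle\max_{A\subset\xi}\frac1K\sum_{i\in\xi}|h_i(A)-S_i(A)|\to0$.
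\end{enumerate}
\end{lemma}

\begin{proof}
If $\Pi$ is a uniformly random set of neurons, then $X(I,D)=4\,\E_\Pi X(I\cap\Pi,D\setminus\Pi)$. Bounds for disjoint sets therefore extend to all sets, at the cost of a factor $4$.

(i) Fix $\delta_1>0$. Take $B=20/\delta_1$, and $\epsilon_0\le1$ with $B\epsilon_0\le c_0$ and $C_0B^2\epsilon_0\le1$. For disjoint sets of size at most $s\le\epsilon_0K$, Lemma \ref{mgf} gives
\[
\Prob\big(|X(I,D)|>\delta_1s\sqrt{KL}/4\big)\le2e^{-5sL+sL}.
\]
There are at most $(eN/s)^{2s}$ pairs of such sets. For large $N$ this is at most $e^{3sL}$ if $s=\lfloor\epsilon K\rfloor$, and for every $s\ge1$ if $\log K=o(L)$. Outside an event of probability $2e^{-sL}$, we thus have $|X(I,D)|\le\delta_1s\sqrt{KL}$ for all $I,D$ of size at most $s$. These probabilities sum to $o(1)$ over $s\ge1$.

For $|D|\le s$, fewer than $s/16$ neurons can then have $X(\{i\},D)>16\delta_1\sqrt{KL}$. Otherwise $\lceil s/16\rceil$ of them would violate the bound. The same holds for the opposite sign. By \eqref{mean}, the conditional means contribute at most $Cs/K\le C\epsilon_0$ to $h_i(D)$. Apply these facts to $D=U\setminus V$ and $D=V\setminus U$, and take $\delta_1$ and then $\epsilon_0$ small enough.

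(ii) We may assume $|\xi|\le2K$. Take $s=2K$ and $B=\min(c_0/2,\delta_1/(32C_0))$. For disjoint $I,D\subset\xi$,
\[
\Prob\big(|X(I,D)|>\delta_1K\sqrt{KL}/4\mid\cF\big)\le2e^{-B\delta_1KL/8}.
\]
There are at most $4^{2K}$ pairs and $L\to\infty$. So w.h.p.\ $|X(I,A)|\le\delta_1K\sqrt{KL}$ for all $I,A\subset\xi$. Choosing $I$ according to the sign of $X(\{i\},A)$ gives $\sum_{i\in\xi}|X(\{i\},A)|\le2\delta_1K\sqrt{KL}$. Since $\delta_1$ is arbitrary, the claim follows from \eqref{mean} and \eqref{norm}.
\end{proof}

\subsection*{IV. Proof of the mean-field equations}

We prove Proposition \ref{mfprop}. We first show by induction that $|V(t)\triangle U_t|=o(K)$ in probability for each fixed $t\ge1$. Set $U_0=V(0)$, and suppose that $|V(t)\triangle U_t|=o(K)$. Let $a$ be the limit of $|U_t|/K$, and take $\delta>0$ with $\sqrt a+3\delta<\vartheta(a)$.

By Lemma \ref{uniform}(i), applied with arbitrarily small $\epsilon$, we have $|h_i(V(t))-h_i(U_t)|\le\delta$ for all but $o(K)$ neurons. The threshold converges to $\vartheta(a)$. By Lemma \ref{fixed}, only $o(K)$ neurons outside $\xi$ become active. By Lemma \ref{fixed} and \eqref{lln}, all but $o(K)$ neurons of $\xi$ follow \eqref{mf}, apart from those whose ranks bring the two sides of \eqref{mf} within $3\delta$ of each other. By regularity, the measure of these ranks tends to zero with $\delta$. This completes the induction.

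Now consider the cycle, and take $\delta$ such that $4\delta$ is smaller than all its margins and all the differences $\vartheta(|A_t|)-\sqrt{|A_t|}$ along it. Let $\cE$ be the set of neurons that are exceptional in Lemma \ref{fixed} for one of the finitely many states $U_t$ of the cycle. Take $\epsilon\le\epsilon_0(\delta)$ so small that changing the activity by $2\epsilon$ changes each of the corresponding thresholds by less than $\delta$. Put $s=\lfloor\epsilon K\rfloor$.

W.h.p., for all $t$ in the periodic part of the orbit at once,
\begin{equation}\label{contract}
|V(t)\triangle U_t|\le s\quad\Longrightarrow\quad|V(t+1)\triangle U_{t+1}|<|\cE|+s/4 .
\end{equation}
Indeed, take a neuron that is neither in $\cE$ nor exceptional in Lemma \ref{uniform}(i). Its field differs from $h_i(U_t)$ by at most $\delta$. Lemma \ref{fixed}, Eq.~\eqref{lln} and the threshold each contribute at most another $\delta$, so it is updated correctly.

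Since $|\cE|=o(K)$, the bound $|V(t)\triangle U_t|\le s$ holds on entering the cycle and persists forever. As $\epsilon$ is arbitrarily small, the first claim follows. If $\log K=o(L)$, then $\cE$ is empty w.h.p.\ and \eqref{contract} holds for all $1\le s\le\epsilon K$. The number of errors is divided by four at each step, so it reaches zero in $O(\log K)$ steps and stays there. \qed

\subsection*{V. Upper bounds on the capacity}

We first prove a deterministic inequality. Let $(\Omega,P)$ be a finite probability space and $k$ a real function on $\Omega^2$, with rows $k_i=k(i,\cdot)$. Norms and inner products are those of $L^2(P)$ and $L^2(P\otimes P)$.

\begin{lemma}\label{geometry}
Let $\Omega_1,\dots,\Omega_{T+1}\subset\Omega$ have masses $a_t>0$, with $\Omega_T=\Omega_{T+1}=\Omega$. Put $e_t=\one_{\Omega_t}/\sqrt{a_t}$. Suppose that for every $i$ outside a set of mass $\epsilon$,
\begin{equation}\label{constraints}
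i\in\Omega_1\ \Rightarrow\ \langle k_i,1\rangle\ge1/\kappa,\qquad
i\in\Omega_{t+1}\ \Rightarrow\ \langle k_i,e_t\rangle\ge1\quad(1\le t\le T).
\end{equation}
If $\kappa\le4/5$, then $\|k\|^2\ge5/4-(T+1)\epsilon$. If $k$ is symmetric, then $(1+2\kappa^2)\|k\|^2\ge2-4\epsilon$.
\end{lemma}

\begin{proof}
\emph{An identity.} Put $d(x,x')=(x'-x)/(x'+x)$. Given $0<y_1<\dots<y_n$, let $d_l=d(y_l,y_{l+1})$ for $1\le l<n$, let $d_0=d_n=1$, and let $w_l=(d_{l-1}+d_l)/2$. Then
\begin{equation}\label{magnitude}
\sum_{l=1}^nw_l\,\frac{\min(y_l,y_j)}{\max(y_l,y_j)}=1\quad\text{for every }j,\qquad
\sum_{l=1}^nw_l=1+\sum_{l=1}^{n-1}d_l .
\end{equation}
The first sum telescopes, because $d_l(y_l+y_{l+1})=y_{l+1}-y_l$ and $d_l(1/y_l+1/y_{l+1})=1/y_l-1/y_{l+1}$. This is the formula for the magnitude of a finite subset of the line \cite{LW}.

\emph{Choice of times.} Let $t_1<\dots<t_m=T$ be the times $t\in[1,T]$ such that $a_t<a_{t'}$ for all $t'\in(t,T]$, and put $x_l=\sqrt{a_{t_l}}$. Then $t_1$ is the last minimizer of $a_t$ on $[1,T]$, and $t_{l+1}$ is the last minimizer on $(t_l,T]$. Hence
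\begin{equation}\label{times}
x_1<\dots<x_m=1,\qquad x_1^2\le a_1,\qquad a_{t_l+1}\ge x_{l+1}^2 .
\end{equation}
Whatever the overlaps of the sets, $\langle e_{t_l},e_{t_j}\rangle\le x_l/x_j$ for $l\le j$.

\emph{Cost of one row.} Fix a nonexceptional $i$, and let $D_i=\{l:i\in\Omega_{t_l+1}\}$. This set contains $m$. Take the weights $w_l$ of \eqref{magnitude} for the points $x_l$, $l\in D_i$, and put
\[
v=\sum_{l\in D_i}w_le_{t_l},\qquad M_i=\sum_{l\in D_i}w_l .
\]
By \eqref{magnitude}, $\|v\|^2\le M_i$ and $\langle v,1\rangle=1$. By \eqref{constraints}, $\langle k_i,v\rangle\ge M_i$. Therefore $\|k_i\|^2\ge2\langle k_i,v\rangle-\|v\|^2\ge M_i$.

If $i\in\Omega_1$, put $u=1/\kappa-1\ge1/4$. Since $e_{t_m}=1$ and $w_m\ge1/2$, we have $\langle k_i,v\rangle\ge M_i+u/2$. It follows that
\[
\|k_i\|^2\ge2\langle k_i,v+u\rangle-\|v+u\|^2
\ge2\big(M_i+u/2+u(1+u)\big)-(M_i+2u+u^2)\ge M_i+\tfrac14 .
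\]
As $d(x,x')$ increases with $x'$, in both cases
\[
\|k_i\|^2\ge1+\tfrac14\one[i\in\Omega_1]+\sum_{l<m}\one[i\in\Omega_{t_l+1}]\,d(x_l,x_{l+1}).
\]

\emph{Averaging.} The right-hand side is at most $T+1$. Moreover,
\[
x'^2d(x,x')=(x'^2-x^2)\frac{x'^2}{(x+x')^2}\ge\frac{x'^2-x^2}4\qquad(x\le x').
\]
Averaging over $i$ and using \eqref{times} gives
\[
\|k\|^2+(T+1)\epsilon\ge1+\frac{a_1}4+\frac{1-x_1^2}4\ge\frac54 .
\]

\emph{Symmetric case.} Let $B_t=\Omega_{t+1}\setminus(\Omega_1\cup\dots\cup\Omega_t)$. These sets partition $\Omega\setminus\Omega_1$. By \eqref{constraints} and the Cauchy--Schwarz inequality, the integral of $k^2$ over $\bigcup_t(B_t\times\Omega_t)$ is at least $1-a_1-\epsilon$. In each pair $(i,j)$ of this region, $j$ first becomes active strictly before $i$. The region is therefore disjoint from its transpose, and $\|k\|^2\ge2(1-a_1-\epsilon)$. The first condition in \eqref{constraints} gives $\kappa^2\|k\|^2\ge a_1-\epsilon$. Adding twice this inequality to the previous one proves the claim.
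\end{proof}

\begin{proof}[Proof of the negative statements of Theorem \ref{main}]
Suppose that the network recalls, steadily or rhythmically, from a cue of quality $\kappa$. We may take the time $T$ to be even and at least $2$. Give $\Omega=\xi$ the uniform measure, and put $\Omega_t=V(t)\cap\xi$ and $a_t=|\Omega_t|/|\xi|$. Fix a small $\delta>0$, and let $k(i,j)=g(r_i,r_j)/(1-\delta)$. By the law of large numbers and \eqref{norm},
\begin{equation}\label{knorm}
\|k\|^2\to\frac1{\gamma(1-\delta)^2}\quad\text{in probability.}
\end{equation}

For $t\ge1$, the state $V(t)$ has only $o(K)$ neurons outside $\xi$. By the two parts of Lemma \ref{uniform}, $h_i(V(t))=S_i(\Omega_t)+o(1)$ for all but $o(K)$ neurons of $\xi$. Let $\vartheta_{\min}>0$ be the minimum of $\vartheta$ on $[0,2]$. Outside a set of $o(K)$ neurons, we thus have for $1\le t\le T$
\begin{equation}\label{recruit}
i\in\Omega_{t+1}\ \Longrightarrow\ \langle k_i,\one_{\Omega_t}\rangle\ge\frac{1-\delta/2}{1-\delta}\,\max\big(\sqrt{a_t},\vartheta_{\min}\big).
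\end{equation}
For the first step, Lemma \ref{fixed}, Eq.~\eqref{lln} and $\vartheta(q+b)\ge\sqrt{q+b}$ show that all but $o(K)$ neurons $i\in\Omega_1$ satisfy $\langle k_i,1\rangle\ge1/\kappa$.

Since $k$ is bounded, \eqref{recruit} shows that a set $\Omega_t$ of mass below a small constant activates only $o(K)$ neurons of $\xi$. The same would then hold at all later times up to $T$, contradicting recall. So w.h.p.\ the masses $a_1,\dots,a_T$ are bounded below by a positive constant.

For (c), $\Omega_1$ contains a nonexceptional neuron, and $g\equiv\gamma^{-1/2}$. Hence $\gamma\le\kappa^2/(1-\delta)^2$.

For (d), apply \eqref{recruit} with $t=T-1$. Almost every row has $\|k_i\|\ge1$, so \eqref{knorm} gives $\gamma\le1/(1-\delta)^2$.

For (a) and (b), both $\Omega_T$ and $\Omega_{T+1}$ have mass $1-o(1)$. Replace them by $\Omega$, and add their complements to the exceptional set. The spare factor in \eqref{recruit} absorbs the change, because $k$ is bounded. The conditions \eqref{constraints} now hold with $\epsilon\to0$ in probability. Lemma \ref{geometry} and \eqref{knorm} give $\gamma(1-\delta)^2\le4/5$ in case (a), and $\gamma(1-\delta)^2\le1/2+\kappa^2$ in case (b).

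Letting $\delta\to0$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Hopfield} J.~J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. Proc. Natl. Acad. Sci. USA 79 (1982), 2554.
\bibitem{TF} M.~V. Tsodyks and M.~V. Feigel'man. The enhanced storage capacity in neural networks with low activity level. Europhys. Lett. 6 (1988), 101.
\bibitem{Gardner} E. Gardner. The space of interactions in neural network models. J. Phys. A 21 (1988), 257.
\bibitem{FB} Y. Feng and N. Brunel. Storage capacity of networks with discrete synapses and sparsely encoded memories. arXiv:2112.06711 (2021).
\bibitem{Sompolinsky} H. Sompolinsky. Neural networks with nonlinear synapses and a static noise. Phys. Rev. A 34 (1986), 2571.
\bibitem{GS} H. Gutfreund and Y. Stein. Capacity of neural networks with discrete synaptic couplings. J. Phys. A 23 (1990), 2613.
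\bibitem{Forrest} B.~M. Forrest. Content-addressability and learning in neural networks. J. Phys. A 21 (1988), 245.
\bibitem{KA} T.~B. Kepler and L.~F. Abbott. Domains of attraction in neural networks. J. Physique 49 (1988), 1657.
\bibitem{Gardner89} E. Gardner. Optimal basins of attraction in randomly sparse neural network models. J. Phys. A 22 (1989), 1969.
\bibitem{Willshaw} D.~J. Willshaw, O.~P. Buneman and H.~C. Longuet-Higgins. Non-holographic associative memory. Nature 222 (1969), 960.
\bibitem{PS96} G. Palm and F.~T. Sommer. Associative data storage and retrieval in neural networks. In Models of Neural Networks III, Springer (1996), 79.
\bibitem{SSP} F. Schwenker, F.~T. Sommer and G. Palm. Iterative retrieval of sparsely coded associative memory patterns. Neural Networks 9 (1996), 445.
\bibitem{KP} A. Knoblauch and G. Palm. Iterative retrieval and block coding in autoassociative and heteroassociative memory. Neural Comput. 32 (2020), 205.
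\bibitem{GHLV} V. Gripon, J. Heusel, M. L\"owe and F. Vermet. A comparative study of sparse associative memories. arXiv:1512.08892 (2015).
\bibitem{LV} M. L\"owe and F. Vermet. On associative neural networks for sparse patterns with huge capacities. arXiv:2603.26217 (2026).
\bibitem{Lansner} A. Lansner, A. Knoblauch, N.~B. Ravichandran and P. Herman. Benchmarking local Hebbian learning rules for memory storage and prototype extraction. arXiv:2605.01074 (2026).
\bibitem{GM} A.~R. Gardner-Medwin. The recall of events through the learning of associations between their parts. Proc. R. Soc. Lond. B 194 (1976), 375.
\bibitem{DB} D.~R.~C. Dominguez and D. Boll\'e. Self-control in sparsely coded networks. Phys. Rev. Lett. 80 (1998), 2961.
\bibitem{JB} A. Joseph and A.~R. Barron. Fast sparse superposition codes have near exponential error probability for $R<C$. IEEE Trans. Inf. Theory 60 (2014), 919.
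\bibitem{TD} T.~J. Teyler and P. DiScenna. The hippocampal memory indexing theory. Behav. Neurosci. 100 (1986), 147.
\bibitem{SCF} S. Sharma, S. Chandra and I. Fiete. Content addressable memory without catastrophic forgetting by heteroassociation with a fixed scaffold. Proc. ICML (2022).
\bibitem{SRT} F. Sch\"onsberg, Y. Roudi and A. Treves. Efficiency of local learning rules in threshold-linear associative networks. Phys. Rev. Lett. 126 (2021), 018301.
\bibitem{Freedman} D.~A. Freedman. On tail probabilities for martingales. Ann. Probab. 3 (1975), 100.
\bibitem{Newman} C.~M. Newman. Memory capacity in neural network models: rigorous lower bounds. Neural Networks 1 (1988), 223.
\bibitem{LW} T. Leinster and S. Willerton. On the asymptotic magnitude of subsets of Euclidean space. Geom. Dedicata 164 (2013), 287.
\end{thebibliography}
\end{document}
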